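Claude

*Autonomous unpublished manuscript*

Research Note

# A short convergence proof for belief updating from integrity constraints and queries

**Abstract**

A direct proof is given that the belief updating algorithm of De Raedt and Bruynooghe identifies functor-free knowledge bases in the limit, and that its update procedure is sound and complete. The oracle and the constraints are assumed to agree with the least Herbrand model of a target knowledge base, and identification means finding that model. Recursion is unrestricted. It requires a loop check in the generalization step, which we make explicit and which has no effect when the unchecked step terminates. The proof rests on one observation: every true atom is covered by a correct clause whose body is purely extensional. Shapiro's identification theorem is not needed.

*Keywords.* Belief updating, identification in the limit, integrity constraints, oracle, refinement graph, inductive logic programming.

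## 1. Introduction

De Raedt and Bruynooghe [4] brought knowledge base updating and concept-learning together in a single algorithm, which revises a knowledge base with the help of an oracle whenever an integrity constraint is violated. Their main result is that this algorithm identifies knowledge bases in the limit [4, Theorem 5.5]. Soundness and completeness of the update procedure follow [4, Theorem 5.6].

Their proof reduces constraints to examples and then invokes Shapiro's analysis of the Model Inference System [11]. That analysis is built around the clauses of the target program. It needs a complete refinement operator, so that these clauses can be found. It also needs three diagnosis algorithms, for wrong answers, missing answers and nontermination, so that every error can be traced to its source.

We show that, without functors, the target's rules need not be found at all. Only finitely many atoms are true, and for each of them a correct non-recursive clause can be read off from the true extensional facts. No search for that atom goes deeper than this clause. Hence only finitely many clauses are ever tried. The proof uses no result from [4] or [11], and it treats recursive and non-recursive targets alike.

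Three points are left informal in [4]. We take the intended interpretation to be the least model of the target, we read equivalence as equality of least models, and we let the generalization step check for loops. Small examples will show that the results fail if any of these conventions is dropped.

Sections 2 and 3 fix the framework and the problem, and Section 4 states the algorithm. Section 5 contains the proof. Sections 6, 7 and 8 discuss the assumptions, credit earlier work and conclude.

## 2. The logical framework

The language has finitely many predicates, each declared *extensional* or *intensional*. It has a possibly infinite set of constants and no other functors. Clauses that differ only in the names of their variables are identified.

A clause is *range-restricted* if each variable of its head occurs in its body. It is *linked* if each variable occurs in the head or is connected to the head by a chain of body atoms sharing variables.

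**Definition 2.1.** A *knowledge base* is a finite set of facts and rules. A *fact* is a ground extensional atom, viewed as a clause with empty body. A *rule* is a constant-free, range-restricted, linked definite clause with an intensional head.

The least Herbrand model $M(KB)$ consists of the ground atoms that have a proof tree from $KB$. We call these atoms *implied* by $KB$. Two standard properties will be used.

**(P1)** *Every constant in $M(KB)$ occurs in a fact of $KB$. In particular, $M(KB)$ is finite.* Indeed, by range-restriction, a constant at an inner node of a proof tree also occurs at one of its children.

**(P2)** *If a map $h$ from constants to constants sends every fact of $KB$ to a fact of $KB$, then it sends $M(KB)$ into itself.* Indeed, rules contain no constants, so $h$ turns proof trees into proof trees.

**Definition 2.2.** An *integrity constraint* is a range-restricted clause $B_1,\ldots,B_n \rightarrow A_1,\ldots,A_m$. It is *satisfied* by $KB$ if it is true in $M(KB)$, and *violated* otherwise.

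By (P1), bottom-up evaluation computes $M(KB)$ in finite time. Hence one can test a constraint and, if it is violated, find a violated ground instance.

## 3. Problem-specification

Fix an unknown *target* knowledge base $T$, and let $I=M(T)$ be the *intended interpretation*. A ground atom is *true* if it belongs to $I$. The *oracle* tells whether a ground atom is true, and lists the true instances of a non-ground atom. Every constraint given to the algorithm holds in $I$.

**Definition 3.1.** A definite clause *covers* an atom $b$ if it has a ground instance whose head is $b$ and whose body atoms are all true. It is *correct* if it covers only true atoms.

Since $I$ is finite, coverage can be decided by asking the oracle about each body atom.

The *belief update problem* is the following.

- *Given*: the oracle, a knowledge base $KB$, a finite set $IT$ of constraints satisfied by $KB$, and a new constraint $IC$.
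- *Find*: by asserting and retracting clauses, a knowledge base that satisfies $IT\cup\{IC\}$.

## 4. The method

Algorithm 1 restates the algorithm of [4]. The initial knowledge base is arbitrary. The oracle's answers are added to $IT$ as constraints $\rightarrow a$ or $a\rightarrow$, so $IT$ always holds in $I$.

```
procedure learn
    for each constraint supplied do
        add it to IT and call kbu

procedure kbu
    while KB violates some constraint of IT do
        take a violated ground instance of that constraint
        query its atoms to find an atom a on which I and M(KB) differ
        if a is implied then specialize(a) else generalize(a)
```

*Algorithm 1. Belief updating.*

The atom $a$ exists because the instance is true in $I$ and false in $M(KB)$.

### 4.1. Specialization and generalization

Both procedures are Shapiro's [11], with the eager strategy chosen in [4].

**specialize**$(a)$ starts at the root of a proof tree of the false atom $a$, and moves to a false child as long as there is one. The clause used at the last node is incorrect. It is retracted and permanently *marked*. Any other method of finding an incorrect clause of $KB$ would do as well.

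**generalize**$(a)$ receives a true unimplied atom and works in two steps.

1. *missing_solution* walks from atom to atom, starting at $a$. From an atom $b$ it may move to any unimplied, **not yet visited** body atom of a ground instance of a clause of $KB$ with head $b$ and true body. When no move is possible, it returns the current atom $b$. All visited atoms are true and unimplied, so the walk ends by (P1).
2. *search_for_cover* explores the refinement graph for $b$ breadth-first, pruning the clauses that do not cover $b$. It asserts the first covering clause that is unmarked and **not already in $KB$**.

**Definition 4.1.** The *refinement graph* for $b=p(k_1,\ldots,k_n)$ has a root $\top$. If $p$ is extensional, the only other node is the fact $b$, a son of $\top$. If $p$ is intensional, the only son of $\top$ is $p(X_1,\ldots,X_n)\leftarrow$ with distinct variables, and the sons of a clause are obtained

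- by unifying two of its variables, or
- by adding a body atom with distinct variables as arguments, exactly one of which already occurs in the clause.

Each node has finitely many sons, and each clause in the graph is linked. The root and the clauses that are not range-restricted count as marked from the start. Apart from these, only incorrect clauses are ever marked.

Either procedure may be repeated until $KB$ classifies $a$ correctly. This does not affect the proof, which bounds the total number of assertions and retractions.

### 4.2. An example of looping

The two conditions in bold form the loop check. Without them, the walk uses a fixed selection order, so it either cycles forever or reaches, without repetition, an atom that no clause of $KB$ covers. In the second case neither condition has any effect. Thus the check only matters where the unchecked procedure would never return.

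This can happen even though query evaluation terminates. Let the only predicates be $e$ and $p$, and let
$$T=\{e(1,1),\ e(2,3),\ e(3,2),\ p(X)\leftarrow e(X,X)\}.$$
Start from the empty knowledge base. Supply the three facts, then $p(2)\rightarrow$, and then $\rightarrow p(1)$. The range-restricted clauses nearest to the root are
$$p(X)\leftarrow e(X,Y),\qquad p(X)\leftarrow e(Y,X),\qquad p(X)\leftarrow p(X).$$
Each of the first two makes $p(2)$ implied and is retracted if tried. So the third is asserted. Every true atom is now covered, yet $p(1)$ is unimplied, and the unchecked walk moves from $p(1)$ to $p(1)$ forever. Banning tautologies does not suffice in general, since a correct rule such as $q(X,Y)\leftarrow q(Y,X)$ produces the same kind of cycle.

## 5. Theoretical properties of the algorithm

We first define the properties to be proved.

**Definition 5.1.** An update procedure is *sound* if whatever it returns solves the belief update problem. It is *complete* if it returns a solution in finite time whenever one exists.

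**Definition 5.2.** A *complete presentation* of $T$ is a sequence of constraints satisfied by $T$ that includes $\rightarrow a$ for every true ground atom $a$, and $a\rightarrow$ for every false one. An algorithm *identifies knowledge bases in the limit* if, for every $T$ and every complete presentation of $T$, it processes each constraint in finite time, changes its knowledge base only finitely often, and ends with a knowledge base whose least model is $M(T)$.

In [4] a complete presentation must contain all non-redundant constraints satisfied by $T$. These include the ground unit constraints, so every such presentation is covered here.

Call a clause *basic* if no intensional predicate occurs in its body.

**Lemma 5.3.** *For every true atom $b$ there is a correct, range-restricted, basic clause $c_b$ that is reached from $\top$, in the refinement graph for $b$, along a path of clauses covering $b$.*

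**Proof.** If $b$ is extensional, take the fact $b$. Otherwise, let $E$ be the set of facts of $T$, that is, the set of true extensional atoms. Starting from $b\leftarrow$, keep adding to the body a new member of $E$ that shares a constant with the clause built so far. When none is left, we have a ground clause
$$b\leftarrow e_1,\ldots,e_m.$$
Let $c_b$ be the result of replacing its distinct constants by distinct variables. This clause is basic. It is range-restricted because, by (P1), each constant of $b$ occurs in a member of $E$, and that member has been added.

The construction traces a path in the graph. To obtain the head, start from the son of $\top$ and unify the variables that stand for the same constant. To add $e_i$, add an atom with the existing variable at one position holding a shared constant and with new variables elsewhere, and again unify the variables that stand for the same constant. Each clause on the path covers $b$, as we see by putting the constants back.

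Finally, every ground instance of $c_b$ has the form $h(b)\leftarrow h(e_1),\ldots,h(e_m)$, where the map $h$ fixes all constants outside $b,e_1,\ldots,e_m$. The members of $E$ that were not added contain only such constants, so $h$ fixes them. If the body of the instance is true, then each $h(e_i)$ lies in $E$ as well. Hence $h(E)\subseteq E$, and $h(b)$ is true by (P2). So $c_b$ is correct. □

**Lemma 5.4.** *If missing_solution returns $b$, then no basic clause of $KB$ covers $b$.*

**Proof.** Suppose that one does. Since $b$ is unimplied, the covering instance has an unimplied body atom $e$, which is extensional. No clause instance of $KB$ has head $e$. Therefore $e\ne b$, and the walk would have ended at $e$ had it visited $e$. So $e$ is unvisited, and the walk could have moved from $b$ to $e$, a contradiction. □

**Theorem 5.5.** *With the oracle of Section 3 and the loop check of Section 4.1, Algorithm 1 identifies knowledge bases in the limit, from any initial knowledge base $KB_0$.*

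**Proof.** For each true atom $b$, fix a path as in Lemma 5.3, of length $d_b$ say. Let $D_b$ be the finite set of clauses at most $d_b$ steps from $\top$ in the graph for $b$. Since $I$ is finite, so is $D=\bigcup_{b\in I}D_b$.

Whenever a cover for $b$ is sought, $c_b$ is unmarked and its path is not pruned (Lemma 5.3), and $c_b$ is not in $KB$ (Lemma 5.4). So the breadth-first search halts, and it asserts a member of $D_b$.

No clause is asserted twice, because from its assertion onwards it is either in $KB$ or marked. The entire run therefore contains at most $|D|$ assertions, and hence at most $|KB_0|+|D|$ retractions.

Each revision takes finite time, and each pass through the loop of kbu makes a revision. So every call of kbu halts, every constraint is read, and the knowledge base reaches a final value $KB'$. Since kbu halts only when all of $IT$ is satisfied, $KB'$ satisfies every constraint of the presentation. The ground unit constraints among them give $M(KB')=I$. □

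**Theorem 5.6** (Soundness and completeness). *With the loop check, kbu is sound and complete for the problem of Section 3, in which the oracle and the constraints agree with the least model of a target knowledge base.*

**Proof.** The bound on the number of revisions did not use completeness of the presentation, so kbu halts on every instance of the problem. By its exit condition, the result is a solution. □

## 6. Discussion

The proof needs only that missing_solution returns a true atom covered by no basic clause of $KB$. It therefore applies to every diagnosis procedure with this property, however that procedure deals with cycles. The property is immediate for an atom covered by no clause of $KB$ at all, which is what Shapiro's procedure returns when it terminates.

The definition of identification in [4] speaks of logical equivalence. This has to mean equality of least models. The knowledge bases $\emptyset$ and $\{p(X)\leftarrow e(X)\}$ are not equivalent as first order theories, but they have the same presentations and the same oracle. No algorithm can tell them apart.

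The assumption that the intended interpretation is the least model of some knowledge base cannot be dropped either. Take just two unary predicates, $e$ extensional and $p$ intensional, and let the oracle answer according to $\{e(1),e(2),p(1)\}$. Let $KB=\{e(1),e(2)\}$, with the constraints $p(2)\rightarrow$ and $\rightarrow p(1)$. Then $\{e(1),\ p(X)\leftarrow e(X)\}$ is a solution. However, kbu never changes the two facts. By (P2), applied to the exchange of 1 and 2, each of its knowledge bases implies both $p(1)$ and $p(2)$ or neither. So it never finds a solution.

Like the theorems of [4], ours make no claim about efficiency: $c_b$ may be as long as the extensional part of $T$. They concern the full refinement graph, as they must in order to hold for every target. Under one of the optional biases mentioned in [4], the proof applies as long as the clauses $c_b$ stay unmarked.

## 7. Related work

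The algorithm and the two theorems are due to De Raedt and Bruynooghe [4]; see also [5]. Identification in the limit is Gold's notion [6]. The closest proof is Shapiro's [11], and later accounts of inference by refinement are given in [7, 9]. Our final counting step is Shapiro's: each clause in a finite part of the search space is asserted at most once.

The difference lies in how that finite part is obtained. Shapiro takes a part containing the target program. The diagnosis must then deliver an atom for which a target clause is missing, and cycles are handled separately, using a bound on computation depth and an oracle for a well-founded ordering. That machinery is omitted in [4], and Section 4.2 shows that terminating query evaluation does not replace it. With the clauses $c_b$, it does not matter where a cycle is cut. The depth bound, the ordering, the third diagnosis algorithm and the reduction to examples all disappear. Completeness of the refinement operator shrinks to the one explicit path in Lemma 5.3. Shapiro's theory also handles functors, which our argument does not.

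The ingredients of Lemma 5.3 are classical. The clause $c_b$ is a most specific clause, of the kind used in Plotkin's relative generalization [10], the starting clauses of CLINT [3] and Muggleton's bottom clauses [8]. Those methods compute such clauses, whereas here $c_b$ occurs only in the analysis of a top-down search. Its correctness combines the canonical queries of Chandra and Merlin [2] with the well-known preservation of Datalog under homomorphisms, our (P2). That a recursive Datalog program can miss answers without having an uncovered atom is known in declarative debugging [1].

## 8. Conclusion

For functor-free knowledge bases, the convergence of belief updating with a loop check follows from one construction and a count. Each of the finitely many true atoms has a correct clause with an extensional body, and this clause bounds every search made for that atom. Only finitely many revisions can therefore occur. This gives both identification of the target's least model and completeness of each update.
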